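# A Short Proof of Input-to-State Stability for Interconnected Mean-Field Density Estimation and Control under Covariance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robotic swarm can be steered toward a target distribution by feeding back estimates of its density and density gradient. Zheng, Han and Lin proposed such a feedback law together with two infinite-dimensional Kalman filters. Their main theorem states that the closed loop is input-to-state stable (ISS) under uniform two-sided bounds on the covariance operators. In this work, we prove this theorem directly from the inequalities of Poincaré and Gronwall. As in their work, the result is an estimate along solutions, and the control gain and diffusion are assumed not to degenerate. The proof evaluates the filter covariance along the adjoint flow and never inverts it. Neither an ISS-Lyapunov theorem nor a cascade theorem is needed. We also show that the original lower bound on the covariance cannot hold for all time. Our proof does not use this fact, and it works under weaker assumptions that allow process noise. Finally, a separate argument removes the uniform bounds on the density, for positive continuous solutions and a gain bounded above and away from zero.

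## I. Introduction

When a swarm contains very many robots, it is natural to control their density instead of their individual trajectories. The density obeys a Fokker–Planck equation whose drift is the control. It must be estimated before it can be fed back, and a model-based estimator depends on that same drift. Estimation and control therefore have to be analyzed together.

Density feedback laws were developed in [4], [5], and Kalman filters for the density in [2], [3]. More recently, robustness of density feedback has been studied in the Wasserstein distance [6] and in relative entropy [7], with the estimation error treated as a disturbance. Zheng, Han and Lin [1] considered the full loop formed by a controller, a density filter and a gradient filter. Their main result [1, Theorem 7] states that this loop is ISS in $L^2$ with respect to the measurement noise, provided the covariance operators are uniformly bounded above and below.

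The only proof of this result that we know is spread over [1]–[3]. It has the following steps.

1. A Lyapunov function built from the inverse covariance gives exponential stability of the unforced density filter [2], [3]. Differentiating it calls for an approximation argument, because the generator is unbounded.
2. Exponential stability is converted into ISS, and the argument is repeated for the gradient filter.
3. A threshold inequality is derived for the controller, and an ISS-Lyapunov theorem is applied to it.
4. The pieces are joined by a cascade theorem.

In this work, we replace these steps by two scalar differential inequalities. The first concerns the weighted energy introduced in [1]. The second concerns the covariance evaluated along a solution of the adjoint equation, and it treats both filters and their noise at once. This quantity is the cost-to-go in the classical duality between filtering and control [9]; see [10] for a recent account of duality in filter stability. From [1] we also keep the idea of regarding the drift as a given function of time along each solution.

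This work makes three contributions. First, we prove [1, Theorem 7] with exponential decay and a linear gain, under the nondegeneracy conditions on the coefficients that [1] uses tacitly. Second, we show that the covariance bounds of [1] can only hold on a bounded time interval. Our theorem is therefore stated under weaker hypotheses, which need no lower bound on the covariance after time zero when uniformly positive process noise is present. Third, we show that uniform bounds on the density are unnecessary when the solution is positive and continuous and the gain is bounded above and away from zero.

Section II fixes notation, and Section III describes the closed loop. Section IV contains the proof of the main theorem. Section V examines the assumptions and is not needed for that proof.

## II. Preliminaries

### A. Notations

Let $\Omega\subset\mathbb R^n$ be a bounded convex open set. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2(\Omega)$ norm and inner product of scalar or vector functions. For a function of time, $\|\omega\|_t:=\sup_{0\le s\le t}\|\omega(s)\|$.

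Self-adjoint operators are compared as quadratic forms. Note that $0\le\Pi\le b\mathcal I$ implies $\|\Pi\psi\|^2\le b\langle\psi,\Pi\psi\rangle$.

The Poincaré inequality [11, Section 7.8] provides a constant $C_\Omega>0$ such that
$$
\min_{a\in\mathbb R}\|f-a\|^2\le C_\Omega\|\nabla f\|^2,\qquad f\in H^1(\Omega).\tag{1}
$$

### B. Input-to-state stability

A system with state $x$ and input $\omega$ is ISS [8] if there are comparison functions $\beta\in\mathscr{KL}$ and $\gamma\in\mathscr K$ such that all its solutions satisfy
$$
\|x(t)\|\le\beta(\|x(0)\|,t)+\gamma(\|\omega\|_t).
$$
We will obtain $\beta(r,t)=Ce^{-ct}r$ and $\gamma(r)=Cr$, using the following form of Gronwall's inequality.

**Lemma 1.** *Let $V\ge0$ be absolutely continuous on $[0,t]$, let $\mu$ be integrable, and let $a_1,a_2\ge0$ and $\nu>0$ be constants. Suppose that, almost everywhere, $\mu\ge2\nu$ and*
$$
\dot V(s)\le-\mu(s)\big(V(s)-a_1e^{-\nu s}-a_2\big).
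$$
*Then $V(t)\le(V(0)+2a_1)e^{-\nu t}+a_2$.*

*Proof.* The function $f(s)=V(s)-2a_1e^{-\nu s}-a_2$ satisfies $\dot f\le-\mu f-(\mu-2\nu)a_1e^{-\nu s}\le-\mu f$. Hence $f(t)\le f(0)e^{-\int_0^t\mu}\le V(0)e^{-\nu t}$. ∎

### C. Infinite-dimensional Kalman filters

Consider a linear system with generator $\mathcal M(t)$ on a real Hilbert space, whose state is measured with additive noise $\omega$. The error $z$ and the covariance $\Pi$ of its Kalman filter obey
$$
\dot z=(\mathcal M-\Pi\mathcal S)z+\Pi\mathcal S\omega,\qquad
\dot\Pi=\mathcal M\Pi+\Pi\mathcal M^*-\Pi\mathcal S\Pi+\mathcal W.\tag{2}
$$
Here $\mathcal S$ is the inverse measurement covariance and $\mathcal W$ is the process noise covariance used in the design. The operators $\Pi,\mathcal S,\mathcal W$ are self-adjoint, nonnegative and bounded, locally uniformly in time. Set
$$
\mathcal F:=\mathcal M-\Pi\mathcal S,\qquad \mathcal G:=\Pi\mathcal S\Pi+\mathcal W,
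$$
so that the Riccati equation reads $\dot\Pi=\mathcal F\Pi+\Pi\mathcal F^*+\mathcal G$.

Since $\mathcal M$ is unbounded, (2) is understood in the usual mild sense [12]. That is, with $U(t,s)$ the evolution operator of $\mathcal F$, we have for $0\le s\le t$
$$
z(t)=U(t,0)z(0)+\int_0^tU(t,r)\Pi(r)\mathcal S(r)\omega(r)\,dr,\tag{3}
$$
$$
\Pi(t)=U(t,s)\Pi(s)U(t,s)^*+\int_s^tU(t,r)\mathcal G(r)U(t,r)^*\,dr.\tag{4}
$$
These are just the variation-of-constants forms of (2). No stability of $U$ is assumed.

## III. Problem formulation

We recall the closed loop of [1]. The density $p$ of the swarm satisfies
$$
\partial_tp=\nabla\cdot(\sigma\nabla p-vp)\ \text{ in }\Omega,\qquad
\boldsymbol n\cdot(\sigma\nabla p-vp)=0\ \text{ on }\partial\Omega.\tag{5}
$$
Given a target probability density $p_*$ and estimates $\hat p,\hat q$ of $p$ and $q=\nabla p$, the velocity field is
$$
v=-\alpha\,\frac{p_*\hat q-\hat p\nabla p_*}{p_*^2}+\sigma\frac{\nabla p_*}{p_*}.\tag{6}
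$$

The gain $\alpha(x,t)\ge0$ and the diffusion coefficient $\sigma(t)\ge0$ are bounded on bounded time intervals. Put $d(t):=\inf_x\alpha(x,t)+\sigma(t)$. Throughout, $b\ge1$ is a constant such that
$$
b^{-1}\le p_*\le b,\qquad|\nabla p_*|\le b,\qquad d\ge b^{-1},\qquad\alpha\le b\,d.\tag{7}
$$

**Remark 1.** The last two conditions in (7) make explicit what the proof of [1, Theorem 4] takes for granted: a decay rate bounded away from zero, and finiteness of the ratio denoted there by $\alpha_{\sup}$. They hold whenever $\alpha$ is bounded and one of $\alpha,\sigma$ is bounded away from zero. Some nondegeneracy is necessary, since the density can stop short of $p_*$ if $\alpha$ and $\sigma$ decay quickly.

Once $v$ is given, $p$ and $q$ satisfy linear equations $\dot p=\mathcal A(t)p$ and $\dot q=\mathcal A_g(t)q$. The operator $\mathcal A$ is defined by (5), and the form of $\mathcal A_g$ will play no role. Kernel density estimation supplies measurements $y=p+w$ and $y_g=q+w_g$, and the filters are
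$$
\dot{\hat p}=\mathcal A\hat p+\mathcal P\mathcal R^{-1}(y-\hat p),\qquad
\dot{\hat q}=\mathcal A_g\hat q+\mathcal Q\mathcal R_g^{-1}(y_g-\hat q),
$$
where $\mathcal P$ and $\mathcal Q$ solve the associated Riccati equations.

Write $\Phi=p-p_*$, $\epsilon=\hat p-p$ and $\epsilon_g=\hat q-q$. The two filters together form one system of type (2), with $z=(\epsilon,\epsilon_g)$, $\omega=(w,w_g)$ and
$$
\mathcal M=\operatorname{diag}(\mathcal A,\mathcal A_g),\qquad
\Pi=\operatorname{diag}(\mathcal P,\mathcal Q),\qquad
\mathcal S=\operatorname{diag}(\mathcal R^{-1},\mathcal R_g^{-1}).
$$
The filters of [1] have $\mathcal W=0$. We allow any block-diagonal $\mathcal W\ge0$.

A *solution* on $[0,T)$, $T\le\infty$, consists of:

- a family of probability densities $p\in L^2_{\rm loc}([0,T);H^1)$, with $\partial_tp\in L^2_{\rm loc}([0,T);(H^1)^*)$, that satisfies (5)–(6) weakly;
- a pair $(z,\Pi)$ that satisfies (3)–(4).

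Like [1], we estimate solutions and do not study their existence.

The hypothesis of [1, Theorem 7] is that, for some $c_1,c_2>0$ and all $t$,
$$
c_1\mathcal I\le\mathcal R^{-1},\ \bar{\mathcal R}^{-1},\ \mathcal P^{-1},\ \bar{\mathcal P}^{-1},\ \mathcal R_g^{-1},\ \bar{\mathcal R}_g^{-1},\ \mathcal Q^{-1},\ \bar{\mathcal Q}^{-1}\le c_2\mathcal I.\tag{8}
$$
The barred operators are the true measurement covariances and the corresponding Riccati solutions. Of these we use only $\bar{\mathcal R}$, which is multiplication by $kp$ for a constant $k>0$.

**Problem 1 (Feedback interconnection).** Under (7) and (8), show that $(\Phi,\epsilon,\epsilon_g)$ is ISS in $L^2$ with respect to $(w,w_g)$.

## IV. Main results

### A. Density feedback

Following [1], we measure the tracking error by $V:=\int_\Omega\Phi^2/p_*\,dx$. By (7), $b^{-1}\|\Phi\|^2\le V\le b\|\Phi\|^2$.

**Theorem 1.** *Assume (7) and*
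$$
b^{-1}\le p\le b.\tag{9}
$$
*Then, with $\mu(t):=d(t)/(b^2C_\Omega)$ and $K:=2b^{10}C_\Omega$,*
$$
\dot V\le-\mu(t)\big(V-K\|z\|^2\big)\quad\text{for almost every }t.\tag{10}
$$

*Proof.* Put $\rho=p/p_*$, $D=\alpha p+\sigma p_*$ and $\xi=\epsilon_g/p_*-\epsilon\nabla p_*/p_*^2$. Then (6) reads $v=-\alpha(\nabla\rho+\xi)+\sigma\nabla p_*/p_*$, and (5) becomes
$$
\partial_tp=\nabla\cdot(D\nabla\rho+\alpha p\,\xi)\tag{11}
$$
with zero flux on $\partial\Omega$. Test (11) with $2(\rho-1)$, and use $2|\xi\cdot\nabla\rho|\le|\xi|^2+|\nabla\rho|^2$ and $\alpha p\le D$:
$$
\dot V=-2\int_\Omega\big(D|\nabla\rho|^2+\alpha p\,\xi\cdot\nabla\rho\big)dx
\le-\int_\Omega D|\nabla\rho|^2dx+\int_\Omega\alpha p|\xi|^2dx.
$$
By (7) and (9), we have $D\ge d/b$, $\alpha p\le b^2d$ and $\|\xi\|^2\le2b^6\|z\|^2$. Since $\rho$ has mean $1$ under $p_*$, inequality (1) gives
$$
V=\min_{a\in\mathbb R}\int_\Omega(\rho-a)^2p_*\,dx\le bC_\Omega\|\nabla\rho\|^2.
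$$
Inserting these bounds yields (10). ∎

### B. Density and gradient estimation

The next estimate does not involve $\mathcal M$. It is therefore unaffected by the dependence of $\mathcal M$ on the control.

**Theorem 2.** *Assume that, for some $\lambda>0$ and all $t\in[0,T)$,*
$$
\Pi(t),\ \mathcal S(t)\le b\mathcal I,\qquad\Pi(0)\ge b^{-1}\mathcal I,\qquad\mathcal G(t)\ge2\lambda\Pi(t).\tag{12}
$$
*Then*
$$
\|z(t)\|\le b\,e^{-\lambda t}\|z(0)\|+\frac{b^2}{\lambda}\|\omega\|_t.\tag{13}
$$

*Proof.* Fix $t$ and a unit vector $\phi$. For $0\le s\le t$, set
$$
\psi(s)=U(t,s)^*\phi,\qquad g(s)=\langle\psi(s),\Pi(s)\psi(s)\rangle.
$$
By (4), $g(t)-g(s)=\int_s^t\langle\psi,\mathcal G\psi\rangle\,dr$. Thus $g$ is absolutely continuous and $\dot g\ge2\lambda g$. Since $g(t)\le b$, we obtain $g(s)\le be^{-2\lambda(t-s)}$. Consequently,
$$
\|\psi(0)\|\le\sqrt{b\,g(0)}\le be^{-\lambda t},\qquad
\|\Pi(s)\psi(s)\|\le\sqrt{b\,g(s)}\le be^{-\lambda(t-s)}.
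$$
Pairing (3) with $\phi$ now gives
$$
\langle\phi,z(t)\rangle=\langle\psi(0),z(0)\rangle+\int_0^t\langle\Pi\psi,\mathcal S\omega\rangle\,ds
\le be^{-\lambda t}\|z(0)\|+\frac{b^2}{\lambda}\|\omega\|_t.
$$
Taking the supremum over $\phi$ proves (13). ∎

### C. Stability of feedback interconnection

It remains to substitute (13) into (10).

**Theorem 3 (Interconnected stability).** *Assume (7). There are constants $C,c>0$, depending only on $b$, $\lambda$ and $\Omega$, such that every solution satisfying (9) and (12) obeys*
$$
\|\Phi(t)\|+\|z(t)\|\le Ce^{-ct}\big(\|\Phi(0)\|+\|z(0)\|\big)+C\|\omega\|_t,\qquad0\le t<T.\tag{14}
$$
*Moreover, (8) implies (9) and (12), with $\lambda=c_1/(2c_2)$ and with $b$ enlarged in terms of $c_1,c_2,k$. In particular, (14) solves Problem 1.*

*Proof.* Fix $t$ and let $\nu=\min\{2\lambda,\ 1/(2b^3C_\Omega)\}$, so that $\mu\ge2\nu$. By (13), we have $K\|z(s)\|^2\le a_1e^{-\nu s}+a_2$ for $s\le t$, where
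$$
a_1=2Kb^2\|z(0)\|^2,\qquad a_2=2Kb^4\lambda^{-2}\|\omega\|_t^2.
$$
By (10) and Lemma 1, $V(t)\le(V(0)+2a_1)e^{-\nu t}+a_2$. Taking square roots and adding (13) gives (14) with $c=\nu/2$.

Now assume (8). The bound on $\bar{\mathcal R}^{-1}$ says that $c_2^{-1}\le kp\le c_1^{-1}$, which gives (9). The bounds on the unbarred operators say that $c_2^{-1}\mathcal I\le\Pi\le c_1^{-1}\mathcal I$ and $c_1\mathcal I\le\mathcal S\le c_2\mathcal I$. Hence $\mathcal G\ge c_1\Pi^2\ge(c_1/c_2)\Pi$, and (12) follows. ∎

**Remark 2.** The simplification comes from using $\langle\psi,\Pi\psi\rangle$ in place of the function $\langle\epsilon,\mathcal P^{-1}\epsilon\rangle$ of [2]. Its derivative is read off from (4), so no inverse is differentiated and no question about the domain of $\mathcal M$ arises. The resulting bound is explicit, which makes general theorems on ISS unnecessary.

## V. Discussion of the assumptions

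### A. The lower bound on the covariance

We stated Theorem 3 under (12) instead of (8) for the following reason.

**Proposition 1.** *If $\mathcal W=0$ and (8) holds on $[0,T)$, then $T\le(c_2/c_1)\log(c_2/c_1)$.*

*Proof.* Let $\mathbf 1$ be the constant function and $\eta(t)=\langle\mathbf 1,\mathcal P(t)\mathbf 1\rangle$. Conservation of mass means $\mathcal A^*\mathbf 1=0$. Testing the Riccati equation with $\mathbf 1$ therefore gives
$$
\dot\eta=-\langle\mathcal P\mathbf 1,\mathcal R^{-1}\mathcal P\mathbf 1\rangle\le-(c_1/c_2)\,\eta.
$$
In the mild formulation, this follows by differentiating the density block of (4) in $t$, using $\partial_tU(t,s)^*\mathbf 1=-U(t,s)^*\mathcal R^{-1}(t)\mathcal P(t)\mathbf 1$. By (8),
$$
|\Omega|/c_2\le\eta(t)\le e^{-c_1t/c_2}\,|\Omega|/c_1
$$
for every $t<T$, which is the claim. ∎

The same test function is used in [3] to prove that the filter conserves mass. That paper works with $\mathcal P\mathbf 1=0$ and a generalized inverse, a setting which Proposition 1 does not address.

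Read on $[0,\infty)$, the hypothesis of [1, Theorem 7] is thus satisfied by no solution. We do not regard this as a proof of stability, and Section IV makes no use of it. Nor do we claim that (12) can hold for all time when $\mathcal W=0$.

**Remark 3.** The obstruction disappears when the filters include process noise. If $\mathcal W=\theta\mathcal I$ with $\theta>0$, the last condition in (12) follows from $\Pi\le b\mathcal I$, with $2\lambda=\theta/b$. No lower bound on $\Pi(t)$ is then needed for $t>0$.

The upper bound on $\Pi$ remains a hypothesis, as in [1]. By a standard comparison, it holds if $\mathcal S\ge c_1\mathcal I$ and the evolution operator of $\mathcal M$ has norm at most $Me^{(\kappa-1)(t-s)}$ for some constants $M,\kappa$. Indeed,
$$
\dot\Pi=(\mathcal M-\kappa\mathcal I)\Pi+\Pi(\mathcal M-\kappa\mathcal I)^*+\big(\theta\mathcal I+2\kappa\Pi-\Pi\mathcal S\Pi\big),
$$
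and the last bracket is at most $(\theta+\kappa^2/c_1)\mathcal I$. Variation of constants gives $\|\Pi(t)\|\le M^2(\|\Pi(0)\|+\theta+\kappa^2/c_1)$.

### B. The bounds on the density

Condition (9) is contained in (8), as already noted in [2, Remark 3]. However, [1, Theorem 4] asserts ISS of the controller without this condition, although the gain in its proof depends on the size of $\alpha p$. The following result gives constants that do not depend on $p$.

**Theorem 4.** *Assume (7) and $b^{-1}\le\alpha\le b$. Let $p$ be a weak solution of (5)–(6) as in Section III that is continuous and positive on $\overline\Omega\times(0,T)$. Then, for arbitrary estimates $\hat p,\hat q$,*
$$
\|\Phi(t)\|\le Ce^{-ct}\|\Phi(0)\|+C\|z\|_t,
$$
*where $C,c>0$ depend only on $b$ and $\Omega$. If the estimates come from filters satisfying (12), then (14) holds without (9), with constants depending only on $b$, $\lambda$ and $\Omega$.*

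The proof uses logarithmic test functions, which cancel the factor $p$ in (11). They are standard for porous medium equations with drift [13]. We combine them with De Giorgi's level-set truncation [14] to recover the $L^2$ norm.

*Proof.* Below, $C,c>0$ depend only on $b$ and $\Omega$. Let $m$ be the probability measure $p_*\,dx$. For $\ell=0$ and for $\ell\ge2$, define
$$
h_\ell(1)=h_\ell'(1)=0,\qquad h_\ell''(r)=r^{-1}1_{\{r>\ell\}},\qquad E_\ell=\int_\Omega h_\ell(\rho)\,dm.
$$
On compact subintervals of $(0,T)$, the function $h_\ell'$ is Lipschitz on the range of $\rho$, so we may test (11) with $h_\ell'(\rho)$. Since $D\ge\alpha p=\alpha\rho p_*$,
$$
\dot E_\ell\le-\int_{\{\rho>\ell\}}\alpha\big(|\nabla\rho|^2+\xi\cdot\nabla\rho\big)\,dm
\le-c\|\nabla(\rho-\ell)_+\|^2+C\|z\|^2.\tag{15}
$$

We claim that, with $\delta=1/(n+1)$,
$$
E_\ell\le C(1+\ell)^{-1-\delta}\|\nabla(\rho-\ell)_+\|^2.\tag{16}
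$$
For $\ell=0$, this follows from $h_0(r)=r\log r-r+1\le(r-1)^2$ and $V\le bC_\Omega\|\nabla\rho\|^2$.

For $\ell\ge2$, put $f=(\rho-\ell)_+$ and $j=2+2/n$. The Sobolev–Poincaré inequality [11, Section 7.8] gives $a\in\mathbb R$ with $\|f-a\|_{L^j(m)}\le C\|\nabla f\|$. By Markov's inequality, $m\{f>0\}\le1/\ell\le1/2$. Hence $|a|\le2\|f-a\|_{L^j(m)}$, and so $\|f\|_{L^j(m)}\le C\|\nabla f\|$. Using $h_\ell(\rho)\le f^2/\ell$ and Hölder's inequality with $1-2/j=\delta$, we get
$$
E_\ell\le\ell^{-1}\,m\{f>0\}^{\delta}\,\|f\|_{L^j(m)}^2\le C\ell^{-1-\delta}\|\nabla f\|^2.
$$
This proves (16).

Combining (15) and (16), we find $c_0>0$, depending only on $b$ and $\Omega$, such that
$$
\dot E_\ell\le-c_0(1+\ell)^{1+\delta}\Big(E_\ell-C(1+\ell)^{-1-\delta}\|z\|^2\Big).
$$
Suppose that $\|z(s)\|^2\le a_1e^{-\nu s}+a_2$ on $[0,t]$, with $0<\nu\le c_0/2$. The function $E_\ell$ is locally absolutely continuous on $(0,t]$, and it is continuous at $0$ because $p\in C([0,T);L^2)$. This suffices for the proof of Lemma 1, which gives
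$$
E_\ell(t)\le E_\ell(0)e^{-\nu t}+C(1+\ell)^{-1-\delta}\big(a_1e^{-\nu t}+a_2\big).\tag{17}
$$

Finally, the function $h=2h_0+\int_2^\infty h_\ell\,d\ell$ satisfies $h(1)=h'(1)=0$ and $h''(r)=\max\{1,2/r\}$. Thus $1\le h''\le1+2h_0''$, and
$$
\tfrac12(r-1)^2\le h(r)\le\tfrac52(r-1)^2.
$$
Integrate (17) over $\ell\ge2$ and add twice the case $\ell=0$. Since $(1+\ell)^{-1-\delta}$ is integrable,
$$
V(t)\le5V(0)e^{-\nu t}+C\big(a_1e^{-\nu t}+a_2\big).
$$
The first assertion follows with $\nu=c_0/2$, $a_1=0$ and $a_2=\|z\|_t^2$. The second follows from (13) with $\nu=\min\{c_0/2,2\lambda\}$, $a_1=2b^2\|z(0)\|^2$ and $a_2=2b^4\lambda^{-2}\|\omega\|_t^2$. ∎

## VI. Conclusion

We derived the interconnected stability theorem of [1] from an energy inequality for the density and a scalar inequality along the adjoint flow of the filters. The argument also covers filters with process noise, which matters because the original covariance bounds cannot persist for all time. Existence of closed-loop solutions and an a priori upper bound on the filter covariances remain outside the scope of this work.

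## References

[1] T. Zheng, Q. Han, and H. Lin, "Feedback interconnected mean-field density estimation and control," arXiv:2106.00899, 2021.

[2] T. Zheng, Q. Han, and H. Lin, "PDE-based dynamic density estimation for large-scale agent systems," *IEEE Control Systems Letters*, vol. 5, no. 2, pp. 541–546, 2020.

[3] T. Zheng, Q. Han, and H. Lin, "Distributed mean-field density estimation for large-scale systems," arXiv:2106.05318, 2021.

[4] U. Eren and B. Açıkmeşe, "Velocity field generation for density control of swarms using heat equation and smoothing kernels," *IFAC-PapersOnLine*, vol. 50, no. 1, pp. 9405–9411, 2017.

[5] T. Zheng, Q. Han, and H. Lin, "Transporting robotic swarms via mean-field feedback control," arXiv:2006.11462, 2020.

[6] G. Pascual and S. Martínez, "Input-to-state stability of gradient flows in distributional space," arXiv:2603.28910, 2026.

[7] C. Lei, J. Dai, and D. Shi, "Multi-target tracking via mean field feedback control," arXiv:2611.12230, 2026.

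[8] S. Dashkovskiy and A. Mironchenko, "Input-to-state stability of infinite-dimensional control systems," *Mathematics of Control, Signals, and Systems*, vol. 25, no. 1, pp. 1–35, 2013.

[9] R. E. Kalman and R. S. Bucy, "New results in linear filtering and prediction theory," *Journal of Basic Engineering*, vol. 83, no. 1, pp. 95–108, 1961.

[10] P. G. Mehta, "Duality theory for filter stability in hidden Markov models," arXiv:2610.15085, 2026.

[11] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

[12] R. F. Curtain and A. J. Pritchard, "The infinite-dimensional Riccati equation for systems defined by evolution operators," *SIAM Journal on Control and Optimization*, vol. 14, no. 5, pp. 951–983, 1976.

[13] S. Hwang, K. Kang, and H. K. Kim, "Existence of weak solutions for porous medium equation with a divergence type of drift term in a bounded domain," arXiv:2306.08237, 2023.

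[14] E. De Giorgi, "Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari," *Mem. Accad. Sci. Torino Cl. Sci. Fis. Mat. Nat.* (3), vol. 3, pp. 25–43, 1957.
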